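# Why Does PAULA Work? A Short Proof by Rescaling Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision of a large ranked dataset is costly to measure, since every label needs a human judge. Sabharwal and Sedghi (2017) showed that, under two monotonicity assumptions, their algorithm PAULA approximates the whole precision function of $N$ items from $\mathrm{O}(\log N)$ labels. We give a short, self-contained proof of this theorem. PAULA's two estimates are averages of two staircases, and a slight horizontal stretch makes the lower staircase cover the upper one. One change of variables and one interval bound then handle every rank. The proof uses only strong monotonicity and gives a slightly smaller approximation factor for the same algorithm and the same labels. We also correct a misprint and two boundary issues in the original formulation.

## 1 INTRODUCTION

Knowledge bases and paraphrase collections built by machine learning usually come sorted by confidence. To decide how far down such a list to go, a user needs the precision function $p(r)$, the fraction of correct items among the first $r$. Computing it exactly means labeling the whole list.

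PAULA (Sabharwal and Sedghi, 2017) labels only an initial segment, together with a window of $\Delta$ items at each point of a geometric grid of ratio $1+\epsilon$. The main result of that paper, Theorem 3, says that its two outputs are $\gamma(1+\epsilon)$-approximations of $p$, for an explicit $\gamma$ a little above $1+\epsilon$. The analysis has two layers. One estimates $p$ on the grid using *strong* monotonicity. The other is an interpolation theorem that passes to all ranks using *weak* monotonicity.

We shorten the first layer and remove the second. The main observation is that the two estimates can be compared without looking at the lengths of the grid intervals. Dividing a rank by slightly more than $1+\epsilon$ moves it into an earlier interval, and integrating this fact compares the estimates (Lemma 1). The upper estimate also already bounds the precision beyond its own grid point, apart from an explicit correction in the first interval (Lemma 2). Thus $p(r)$ and both outputs lie in one short interval, which proves the theorem (Theorem 1).

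The original formulation needs care in three places: a misprinted summand, the words "from below and above," and very short lists. Section 3.3.1 explains each, with a counterexample to the unqualified reading.

### 1.1 RELATED WORK

The algorithm, its assumptions, and the theorem are due to Sabharwal and Sedghi (2017). The bound on the yield at grid points is their Lemma 3, which we reprove in one line. We know of no other proof of their theorem. Sabharwal and Xue (2018) study the same estimation problem with a different algorithm, which is adaptive and randomized.

Summing a monotone sequence from geometrically spaced terms goes back to Cauchy's condensation test. Birgé (1987) uses geometric partitions for decreasing densities, and Har-Peled (2006) gives coresets of logarithmic size for monotone sums.

Ermon et al. (2013) provide the closest precedent for Lemma 1. On the grid $1,2,4,\ldots$, they compare upper and lower sums both by shifting an index and by slicing the area at the levels of the function. Our change of variables is a form of this classical idea, which we do not claim as new. Our contribution is to use it to absorb PAULA's rounding and initial segment together, and to dispense with the interpolation theorem.

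## 2 PRELIMINARIES

Let $t_1,\ldots,t_N$ be a ranked list with labels $v(t_i)\in\{0,1\}$, and let $\Delta$ be a positive integer. The *yield*, the *precision*, and (for $r\ge\Delta$) the *local precision* are

$$Y(r)=\sum_{i=1}^r v(t_i),\qquad p(r)=\frac{Y(r)}{r},\qquad p_\Delta(r)=\frac{Y(r)-Y(r-\Delta)}{\Delta}.$$

The yield is non-decreasing. Two numbers $u,w\ge0$ are *within a factor $c$* if $u\le cw$ and $w\le cu$. A function is a *pointwise $c$-approximation* of $p$ if it is within a factor $c$ of $p$ at every rank.

## 3 PRECISION BOUNDS BY RESCALING

### 3.1 SETUP AND ASSUMPTIONS

We keep the original parameters. Fix $\epsilon\in(0,1]$ and an integer $\tilde r\ge(\Delta+2)/\epsilon$, and put

$$g_j=\lceil(1+\epsilon)^j\rceil,\qquad \ell=\lceil\log_{1+\epsilon}\tilde r\rceil,\qquad L=\lfloor\log_{1+\epsilon}N\rfloor,$$

$$m=\lfloor\epsilon(1+\epsilon)^\ell-1\rfloor,\qquad \gamma=1+\epsilon+\frac{2+\epsilon}{m}.$$

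Then $g_\ell\ge\tilde r$, $g_L\le N$, and $\Delta\le m\le\epsilon g_\ell$. We assume throughout that $N\ge g_\ell+m$, which is automatic if $L>\ell$. In place of $\gamma$ we use

$$\rho=1+\epsilon+\frac1{g_\ell}<\gamma.$$

Rounding adds less than 1, so $g_{j+1}-g_j>\epsilon(1+\epsilon)^j-1$ and $g_{j+1}<(1+\epsilon)g_j+1$. Hence

$$g_j+m\;\le\;g_{j+1}\;\le\;\rho\,g_j\qquad(j\ge\ell).\tag{1}$$

The two original assumptions concern all ranks $x,y$ with $x\ge\tilde r$ and $x+m\le y\le N$.

**A.1 (Weak monotonicity).** $p(x)\ge p(y)$.

**A.2 (Strong monotonicity).** $\displaystyle p_\Delta(x)\;\ge\;\frac{Y(y)-Y(x)}{y-x}\;\ge\;p_\Delta(y)$.

The middle term of A.2 is the precision of the interval $(x,y]$; see Section 3.3.1 for its printed form. Theorem 1 will not need A.1.

Write $a_j=p_\Delta(g_j)$. As in the original theorem, we assume $p(g_\ell)\ge a_\ell$. By Eqn. (1), A.2 applies to consecutive grid points, so

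$$p(g_\ell)\ge a_\ell\ge a_{\ell+1}\ge\cdots\ge a_L\ge0.\tag{2}$$

### 3.2 TWO STAIRCASES

For $\ell\le k\le L$, PAULA computes

$$Y_-^k=Y(g_\ell)+\sum_{j=\ell}^{k-1}(g_{j+1}-g_j)\,a_{j+1},\qquad Y_+^k=Y(g_\ell)+\sum_{j=\ell}^{k-1}(g_{j+1}-g_j)\,a_j.$$

It outputs the two functions

$$Q^\pm(r)=\begin{cases}p(r)&\text{if }r\le g_\ell,\\ Y_\pm^k/g_k\ \text{ with }k=\lfloor\log_{1+\epsilon}r\rfloor&\text{otherwise.}\end{cases}$$

This takes the first $g_\ell$ labels and one window ending at each of $g_{\ell+1},\ldots,g_L$. The total is $g_\ell+\Delta(L-\ell)$ labels, at positions fixed in advance.

**Definition 1.** *The staircases $f_-,f_+$ on the real interval $(0,g_L]$ both equal $p(g_\ell)$ on $(0,g_\ell]$. On $(g_j,g_{j+1}]$, for $\ell\le j<L$, they are $f_-=a_{j+1}$ and $f_+=a_j$.*

Thus $Y_\pm^k=\int_0^{g_k}f_\pm(x)\,dx$. Stretching $f_-$ horizontally by $\rho$ makes it cover $f_+$, which gives our first lemma. Both lemmas are proved in Appendix A.

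**Lemma 1.** *If Eqn. (2) holds, then $Y_-^k\le Y_+^k\le\rho\,Y_-^k$ for $\ell\le k\le L$. Hence $Q^-\le Q^+\le\rho\,Q^-$.*

### 3.3 ONE INTERVAL FOR EACH RANK

For a rank $r>g_\ell$, put $k=\lfloor\log_{1+\epsilon}r\rfloor$ and $s=\max(r,g_\ell+m)$. Then $\ell\le k\le L$ and $s\le N$. Since $(1+\epsilon)^k\le r<(1+\epsilon)^{k+1}$ and $m\le\epsilon g_\ell$,

$$g_k\le r\le s\le(1+\epsilon)g_k.\tag{3}$$

**Lemma 2.** *If A.2 holds and $p(g_\ell)\ge a_\ell$, then $g_k\,Q^-(r)\le Y(r)\le s\,Q^+(r)$ for every $r>g_\ell$.*

The two lemmas and Eqn. (3) place all three of $p(r)$, $Q^-(r)$, $Q^+(r)$ in the interval

$$\Big[\ \frac{g_k}{r}\,Q^-(r),\ \ \frac{s}{r}\,Q^+(r)\ \Big],\tag{4}$$

whose endpoints are within a factor $\rho s/g_k\le\rho(1+\epsilon)$. If $r$ is a grid point, then $g_k=r=s$ by Eqn. (1), and the interval is $[Q^-(r),Q^+(r)]$. This proves:

**Theorem 1 (PAULA).** *In the setup of Section 3.1, suppose that A.2 holds and $p(g_\ell)\ge p_\Delta(g_\ell)$. PAULA reads $g_\ell+\Delta(L-\ell)$ deterministically chosen labels and is exact for $r\le g_\ell$. Moreover:*

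*(a) Both outputs are pointwise $\rho(1+\epsilon)$-approximations of $p$, and hence pointwise $\gamma(1+\epsilon)$-approximations.*

*(b) At $g_\ell,\ldots,g_L$, we have $Q^-\le p\le Q^+\le\rho\,Q^-$.*

*(c) At every rank $r>g_\ell$, the endpoints in Eqn. (4) approximate $p(r)$ from below and from above, within a factor $\rho(1+\epsilon)$. In particular, $Q^+(r)\ge p(r)$ for all $r\ge g_\ell+m$.*

#### 3.3.1 Comparison With the Original Statement

Theorem 1 has the same algorithm and label count as the original, with one assumption fewer and a smaller factor. The remaining differences are the three corrections below.

All examples use $\epsilon=1$, $\Delta=2$, $\tilde r=8$, so that $g_\ell=8$ and $m=7$. Exponents denote repeated labels. For $N=16$, the assumptions involve only the pairs $(8,15)$, $(8,16)$, $(9,16)$.

**The summand in A.2.** Definition 3 of the original paper prints $\sum_{i=x+1}^y p(i)$ where we have $\sum_{i=x+1}^y v(t_i)$. We regard this as a misprint, because it makes that paper's lower bound false even at grid points. The list $1^90^61$ satisfies A.1, the printed A.2, and $p(8)\ge p_\Delta(8)$. Yet $Q^-(16)=12/16$, while $p(16)=10/16$. The approximation factor does not depend on this correction: Appendix B proves part (a) from the hypotheses as printed.

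**Below and above.** The unscaled outputs need not enclose $p$ between grid points. The list $1^601^20^7$ satisfies A.1, A.2, and $p(8)\ge p_\Delta(8)$. Both outputs equal $7/8$ at ranks 9 and 10, whereas $p(9)=8/9$ and $p(10)=8/10$. Part (b) gives the enclosure on the grid. Part (c) restores it everywhere, with no further labels and no loss in the factor.

**Short lists.** If $N\le g_\ell$, every item is labeled and there is nothing to prove. If $g_\ell<N<g_\ell+m$, the assumptions can be vacuous and the conclusion false. For the list $0^81$, both outputs vanish at rank 9, but $p(9)>0$. This is why we require $N\ge g_\ell+m$.

#### 3.3.2 Comparison With the Original Proof

The original argument passes through five statements: its Theorem 1, Corollary 1, and Lemmas 2–4. (We compare with the argument as laid out in that paper's main text; its appendix was not available to us.) The interpolation theorem and its corollary are no longer needed, nor is the assumption on which they rest. One further application of A.2, Eqn. (5) below, does their work.

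The comparison of $Y_+^k$ with $Y_-^k$ is also simpler. Matching the two sums term by term requires a bound on the ratio of consecutive rounded interval lengths, an estimate that produces exactly the constant $\gamma$. It also leaves an unmatched first term, which must be charged to the initial segment. Rescaling needs neither step, as it uses only $g_{j+1}\le\rho g_j$.

## 4 CONCLUSION

PAULA's guarantee follows from two facts. Its staircases differ by at most a small horizontal stretch, and strong monotonicity bounds the yield beyond a grid point as well as at it. Together these put the true precision and both estimates in one computable interval. The endpoints of that interval give lower and upper bounds at every rank, without a separate weak monotonicity assumption.

## APPENDIX A: PROOFS OF THE TWO LEMMAS

*Proof of Lemma 1.* Eqn. (2) gives $f_-\le f_+$, so $Y_-^k\le Y_+^k$. We also have $f_+(x)\le f_-(x/\rho)$. For $x\le g_\ell$ the two sides are equal. For $x\in(g_j,g_{j+1}]$, Eqn. (1) puts $x/\rho$ in $(0,g_j]$, where $f_-\ge a_j=f_+(x)$. Therefore

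$$Y_+^k\;\le\;\int_0^{g_k}f_-(x/\rho)\,dx\;=\;\rho\int_0^{g_k/\rho}f_-(u)\,du\;\le\;\rho\,Y_-^k.\qquad\square$$

*Proof of Lemma 2.* Multiplying A.2 by the length of each grid interval and summing gives $Y_-^i\le Y(g_i)\le Y_+^i$ for $\ell\le i\le L$. In particular, $g_kQ^-(r)=Y_-^k\le Y(g_k)\le Y(r)$.

Now let $j=\max(k-1,\ell)$. Since $Q^+(r)$ is the mean of $f_+$ over $(0,g_k]$, Eqn. (2) gives $a_j\le Q^+(r)$. By Eqn. (1) and the choice of $s$, we have $s\ge g_j+m$. So A.2 applies to $(g_j,s]$, and

$$Y(r)\;\le\;Y(s)\;\le\;Y_+^j+(s-g_j)a_j\;=\;Y_+^k+(s-g_k)a_j\;\le\;s\,Q^+(r).\tag{5}$$

This is the upper bound. $\square$

## APPENDIX B: THE ASSUMPTION AS PRINTED

This appendix is not used in the proof of Theorem 1. It shows that the approximation factor also holds if the misprint is taken literally.

**Proposition 1.** *In the setup of Section 3.1, assume A.1, $p(g_\ell)\ge a_\ell$, and A.2 with its middle term replaced by $\frac1{y-x}\sum_{i=x+1}^y p(i)$. Then $Q^-$ and $Q^+$ are pointwise $\rho(1+\epsilon)$-approximations of $p$.*

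*Proof.* Eqn. (2) still holds, so Lemma 1 applies. It therefore suffices to show, for $r>g_\ell$, that

$$p(r)\le(1+\epsilon)Q^+(r)\qquad\text{and}\qquad Q^+(r)\le(1+\epsilon)^2p(r).$$

Put $h(x)=Y(x)/(x+m)$, and let $g_\ell\le x\le N-m$. Each of $p(x+1),\ldots,p(x+m)$ is at least $h(x)$. The printed assumption and $m\le\epsilon x$ thus give

$$\frac{p(x)}{1+\epsilon}\;\le\;h(x)\;\le\;p_\Delta(x).\tag{6}$$

For the first inequality, take $k,s$ as in Section 3.3. If $k>\ell$, then A.1 and Eqn. (6) give

$$p(r)\le p(g_{k-1})\le(1+\epsilon)a_{k-1}\le(1+\epsilon)Q^+(r).$$

If $k=\ell$, then A.1 and Eqn. (3) give $p(r)\le(s/r)\,p(s)\le(1+\epsilon)p(g_\ell)=(1+\epsilon)Q^+(r)$.

For the second inequality, Eqn. (6) implies $Y(x-\Delta)\le Y(x)-\Delta h(x)=(x-\Delta+m)h(x)$, that is, $h(x-\Delta)\le h(x)$. Let $z$ be the largest of $g_\ell,g_\ell+\Delta,g_\ell+2\Delta,\ldots$ not exceeding $\min(r,N-m)$. Then $h(g_\ell)\le h(z)$, $Y(z)\le Y(r)$, and $r\le z+m+\Delta\le(1+\epsilon)(z+m)$. Since $f_+\le p(g_\ell)$,

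$$Q^+(r)\le p(g_\ell)\le(1+\epsilon)h(g_\ell)\le(1+\epsilon)h(z)\le(1+\epsilon)^2p(r).\qquad\square$$
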